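# The Limits of Efficient Adaptive Sensor Selection Under the Diminishing Property

Claude

*Autonomous unpublished manuscript*

***Abstract*— Park, Ratti, and Rus showed that greedy sensor selection collects at least half of the mutual information of any adaptive policy that satisfies their diminishing property and optimality conditions. We ask how far any polynomial-time algorithm can raise this factor. We consider finite models given by explicit probability tables, with one of $M$ sensors selected at each time, and we allow an arbitrarily small additive error.**

**Assuming $\mathrm{NP}\ne\mathrm{RP}$, the best factor is $\frac12+\Theta(1/M^2)$, so no larger constant can replace $\frac12$. If the two conditions are required at every history rather than on average, the best factor is exactly $\frac34$ for $M=2$, and it is $\frac12+\frac1{4M}+\frac5{8M^2}+O(M^{-3})$ in general.**

## I. Introduction

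Consider a stochastic process $x=(x_1,\dots,x_N)$ observed by $M$ sensors. At time $k$, a policy receives auxiliary data $z_k$, selects a sensor $j$, and reads a measurement $y_k^j$. Its performance is

$$\mathcal J(\mu)=I(x;\ \text{measurements selected by }\mu,\ z_1,\dots,z_N).\tag{1}$$

Park, Ratti, and Rus [1] introduced a class $\mathcal U^D$ of adaptive policies, defined by two conditions on the effect of deleting the latest measurement. Their main theorem states that a greedy policy attains at least $\frac12\max_{\mu\in\mathcal U^D}\mathcal J(\mu)$.

The factor $\frac12$ is known to be tight for greedy selection [2], but this does not limit other algorithms. Against fixed schedules, for instance, continuous greedy attains $1-1/e$ [3]. We show that the benchmark $\mathcal U^D$ admits no such constant improvement, and we determine the order of the improvement that remains.

Our contributions, for finite models with one selection per time, are as follows. **(i)** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees a factor above $\frac12+24/M^2$ against $\mathcal U^D$, even when the process is constant in time and is given by explicit tables. **(ii)** A randomized policy guarantees $\frac12+1/(M^2+4M-2)$. **(iii)** For the subclass in which the conditions hold at every history, we give a second policy and a hardness bound, again assuming $\mathrm{NP}\ne\mathrm{RP}$. They coincide for $M=2$ and differ by $O(M^{-3})$ in general.

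Section II gives an example of the mechanism behind the hardness results. Section III formulates the problem, and Section IV reviews earlier work. Section V states the theorems and analyzes the policies. Section VI constructs the hard instances, and Section VII concludes.

## II. Motivating Example

The diminishing property says that deleting the latest measurement must not reduce the information collected afterwards. This appears to exclude measurements that guide later selections.

***Example* II.1:** Let $c$ be uniform on $\{1,2\}$, and let $b_1,b_2$ be independent uniform 3-bit strings. At time 1, both sensors output $c$. At time 2, sensor $j$ outputs $b_j$. At time 3, both output $b_c$. The only auxiliary datum is $z_3=c$.

An optimal policy selects $j\ne c$ at time 2 and gains 6 bits after time 1. With its first measurement deleted, it gains only $3+1+1.5=5.5$ bits, so the diminishing property fails.

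Now append one independent random bit to the outputs at time 1, and repeat it in $z_3$. The two gains become 6 and 6.5, and the property holds. □

Thus a measurement may provide guidance if it also carries enough information that is repeated later. Our reductions make the guidance computationally hard to obtain and pay for it with an equal amount of repeated information.

The unmodified example is adaptive submodular in the sense of [1, Def. V.4]. Hence, contrary to a remark in [1, Sec. V-B], that property does not place the optimal policy in $\mathcal U^D$. We will verify membership directly.

## III. Problem Formulation

### A. Notation and Definitions

All variables take finitely many values, $M\ge2$, and $[n]=\{1,\dots,n\}$. As in [1], all $y_k^j$ and $z_k$ are mutually independent given $x$. A *history* $h$ at time $k$ lists the earlier selections, their outputs, and $z_1,\dots,z_k$. A policy maps histories to sensors, and it is also defined on histories with deleted selections. For a randomized policy, (1) is averaged over its coins.

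Fix a policy $\mu$, a history $h$ at time $k$ that some policy can reach, and a sensor $j$. Write $y=y_k^j$ and $z=z_{k+1}$, with $z_{N+1}$ constant. Let $R$ be everything that $\mu$ observes when continued from $(h,y,z)$. Let $\breve R$ be everything it observes when continued from $(h,z)$, with the selection at time $k$ deleted. Below, $h$ is a fixed realization and the other conditioning variables are random.

***Definition* III.1:** The *diminishing property* and *optimality* conditions are

$$I(x;R\mid h,y,z)\le I(x;\breve R\mid h,z),\tag{2}$$

$$I(x;\breve R\mid h,y,z)\le I(x;R\mid h,y,z).\tag{3}$$

A policy $\mu$ belongs to $\mathcal U^D$ if, for every $k$ and every policy $\nu$, both hold on average over the pair $(h,j)$ generated by $\nu$ at time $k$. This is the class of [1, Defs. III.8 and III.9]. It belongs to the *pointwise class* $\mathcal U^P\subseteq\mathcal U^D$ if both hold for every $(h,j)$.

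If $Z$ is independent of $y$ given $(x,h)$, then

$$I(x;y\mid h,Z)=H(y\mid h,Z)-H(y\mid h,x).\tag{4}$$

Enlarging $Z$ within such variables can therefore only decrease this quantity. By the same argument, $\mathcal U^P$ contains all policies that use only the auxiliary data.

Define the final entropies

$$r_j=H(x\mid h,y,z,R),\qquad \breve r_j=H(x\mid h,y,z,\breve R),\qquad r_0=H(x\mid h,z,\breve R).$$

Then (2) and (3) are respectively equivalent to

$$r_0-r_j\le I(x;y\mid h,z),\qquad r_j\le\breve r_j.\tag{5}$$

### B. Problem Description

An *explicit instance* has $x_1=\dots=x_N$ and lists the prior and all observation likelihoods as rational tables. A *controller* is a randomized algorithm that reads these tables and selects sensors online, in time polynomial in their size.

***Problem* III.2:** Determine the supremum $\rho_D(M)$ of all $\rho$ such that, for every $\delta>0$, some controller achieves

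$$\mathcal J\ge\rho\max_{\mu\in\mathcal U^D}\mathcal J(\mu)-\delta$$

on every explicit instance with $M$ sensors. Determine also the corresponding number $\rho_P(M)$ for $\mathcal U^P$.

The controller need not belong to either class. Clearly $\rho_D\le\rho_P$. As in the theorem of [1], all ratios refer to (1), which includes the information in the auxiliary data.

### C. Randomized Adaptive Policies

Let $F$ consist of all sensor outputs and auxiliary data after time $k$, whether selected or not. Define

$$a_j=I(x;y_k^j\mid h),\qquad u_j=I(x;y_k^j\mid h,F).$$

Here $a_j$ is the greedy score, and $u_j$ is the information that no later observation can replace. By (4), $0\le u_j\le a_j$.

***Definition* III.3:** Put $\xi=\frac4{M(M+4)}$ and $b_j=a_j-\min_i a_i$. The policy $\pi^D$ draws its sensor from a distribution $p$ satisfying

$$p_o\ge\xi,\qquad(1-p_o)\,b_o\le(1-\xi)\,p\cdot b\qquad\text{for all }o\in[M].\tag{6}$$

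Put $\kappa=1-\frac1M$ and $\theta=\frac{1+\kappa}{M^2-1}$. The policy $\pi^P$ draws from a distribution $p$ satisfying

$$\sum_{j\ne o}p_j(a_o-u_j)+\theta\sum_j(1-p_j)u_j\le\kappa\,p\cdot a\qquad\text{for all }o\in[M].\tag{7}$$

## IV. Related Work

The greedy factor $\frac12$ under a matroid constraint is due to Fisher, Nemhauser, and Wolsey [4]. Williams, Fisher, and Willsky [2] obtained it for sequential sensing against fixed schedules. For non-adaptive selection, $1-1/e$ is achievable [3], and Krause and Guestrin [5] proved a matching hardness bound for information gain. Kapralov, Post, and Vondrák [6] proved that $\frac12$ is optimal for online submodular welfare unless $\mathrm{NP}=\mathrm{RP}$. There the benchmark knows future arrivals that the algorithm does not. Here both have the same model and the same access to observations.

Golovin and Krause proved the factor $\frac12$ under adaptive submodularity [7] and strong inapproximability without it [8]. Their hardness proof hides a treasure behind secret-shared maps, and we borrow this idea. The new difficulty is to keep the successful policy in $\mathcal U^D$, which restricts how much any one share can be worth. We also use a hidden random constraint as in [9], the secret sharing scheme of [10], and the long code [11].

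Our policies build on the randomized greedy analysis of Iwata, Tanigawa, and Yoshida [12]. For monotone $M$-submodular functions, they obtained the factor $M/(2M-1)$ and an oracle bound of $(M+1)/(2M)$. Chen [13] showed that $M/(2M-1)$ is the exact oracle threshold for that problem. Our factor against $\mathcal U^P$ is larger. It uses the second score $u_j$, in the spirit of double greedy [14].

## V. Performance Analysis

### A. Main Results

***Theorem* V.1:** In every finite model,

$$\mathcal J(\pi^D)\ge\Big(\frac12+\frac1{M^2+4M-2}\Big)\max_{\mu\in\mathcal U^D}\mathcal J(\mu).$$

If $\mathrm{NP}\ne\mathrm{RP}$, then

$$\frac12+\frac1{M^2+4M-2}\le\rho_D(M)\le\frac12+\frac{24}{M^2}.$$

***Theorem* V.2:** In every finite model,

$$\mathcal J(\pi^P)\ge\frac{M^3+M-1}{2M^3-M^2}\max_{\mu\in\mathcal U^P}\mathcal J(\mu).$$

If $\mathrm{NP}\ne\mathrm{RP}$, then

$$\frac{M^3+M-1}{2M^3-M^2}\le\rho_P(M)\le\frac{M+1}{2M},$$

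and also $\rho_P(M)\le\frac{M-2}{2M-5}$ for $M\ge4$. Under the same assumption, therefore,

$$\rho_P(2)=\frac34,\qquad\rho_P(M)=\frac12+\frac1{4M}+\frac5{8M^2}+O(M^{-3}).$$

We prove the guarantees here and the hardness bounds in Section VI.

### B. Analysis of the Policies

***Lemma* V.3:** Systems (6) and (7) are feasible whenever $0\le u\le a$.

*Proof:* By the minimax theorem, it suffices to satisfy the average of the constraints under each distribution $q$ of $o$. In (6), we keep $p_o\ge\xi$ as a restriction on the domain.

For (6), take $p_j=\xi+(1-M\xi)q_j$. In the averaged left side minus the right side, the coefficient of $b_j$ is

$$(1-\xi)(M\xi q_j-\xi)-(1-M\xi)q_j^2\le-(1-\xi)(1-M\xi)\big(q_j-\tfrac2M\big)^2\le0.$$

For (7), the averaged difference is

$$\sum_j\big[q_j-p_j(\kappa+q_j)\big](a_j-u_j)+\sum_j\big[q_j+\theta-p_j(1+\kappa+\theta)\big]u_j.$$

Take $p_j=M^{-2}+\kappa q_j$. Since $1+\kappa+\theta=M^2\theta$, the brackets equal $-\kappa(q_j-1/M)^2$ and $-q_j\frac{M-2}{M+1}$. Both are nonpositive. ∎

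Let $\pi$ be either policy, and let $\mu$ be a comparison policy. At each history, put $o=\mu(h)$ and $\Delta_j=r_0-r_j$. Consider the policies that follow $\pi$ for $k$ steps and then follow $\mu$. Telescoping over $k$ gives the identity below, and the chain rule gives the inequality:

$$\mathcal J(\mu)-\mathcal J(\pi)=\sum_k\mathbb E[\Delta_o-p\cdot\Delta],\qquad\sum_k\mathbb E[p\cdot a]\le\mathcal J(\pi).\tag{8}$$

Expectations are over the history of $\pi$ at time $k$. Given $h$, the pair $(z,\breve R)$ is a function of $F$, so $r_0-\breve r_j\ge u_j$ by (4). Thus (4) and (5) yield

$$u_j\le\Delta_j\le a_j.\tag{9}$$

For $\mu\in\mathcal U^P$, this holds at every $(h,j)$. For $\mu\in\mathcal U^D$, it holds in expectation when $j$ is drawn from any distribution depending on $h$, because a randomized policy is a mixture of deterministic ones.

*Proof of the guarantee in Theorem V.1:* Let $i$ minimize $a_i$, and let $e_j$ denote the unit vectors. By (6),

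$$p^+=\frac{(1-p_o)e_o+(p_o-\xi)e_i}{1-\xi},\qquad p^-=\frac{p-p_oe_o+(p_o-\xi)e_i}{1-\xi}$$

are distributions, and $e_o-p=(1-\xi)(p^+-p^-)$. By (9), $\mathbb E[p^+\cdot\Delta]\le\mathbb E[p^+\cdot a]$ and $\mathbb E[p^-\cdot\Delta]\ge0$. Hence

$$\mathbb E[\Delta_o-p\cdot\Delta]\le\mathbb E[(1-p_o)b_o+(1-\xi)a_i]\le(1-\xi)\,\mathbb E[p\cdot a].$$

By (8), $\mathcal J(\mu)\le(2-\xi)\mathcal J(\pi^D)$, which is the stated factor. ∎

*Proof of the guarantee in Theorem V.2:* By (8) and (9),

$$\mathcal J(\mu)-\mathcal J(\pi^P)\le\sum_k\mathbb E\sum_{j\ne o}p_j(a_o-u_j).$$

Next consider an observer who follows $\pi^P$ for $k$ steps and then reads all sensors. For $k=0$, its information is at least $\mathcal J(\mu)$. By the chain rule and (4), restricting it to sensor $j$ at time $k$ loses at most $\sum_{i\ne j}u_i$. Therefore

$$\mathcal J(\mu)-\mathcal J(\pi^P)\le\sum_k\mathbb E\sum_j(1-p_j)u_j.$$

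Add $\theta$ times this bound to the previous one and use (7) and (8). We obtain $(1+\theta)\mathcal J(\mu)\le(1+\theta+\kappa)\mathcal J(\pi^P)$, which is the stated factor. ∎

On an explicit instance, posteriors are computable from the tables. Each score is an expected difference of posterior entropies, which are bounded by the logarithm of the number of states. Sampling therefore estimates the scores to inverse-polynomial accuracy with high probability. Clip the estimates so that $0\le u\le a$, and solve (6) or (7) by linear programming. The total loss can be made smaller than $\delta$, which proves the lower bounds on $\rho_D$ and $\rho_P$.

## VI. Hard Instances

We reduce from 3SAT. Random choices are independent unless stated otherwise.

### A. Prizes, Locks, and Tests

**Prizes.** The state consists of a variable $\Theta$ and up to three independent *prizes*. A prize of weight $w$ is a uniform string of $w\Lambda$ bits. Each sensor output has a slot for each prize, and $\Theta$ determines which (time, sensor) pairs *display* that prize. At all other pairs the slot is blank, unless we specify fresh uniform noise instead. All remaining observations depend only on $\Theta$ and private noise. Finally, $z_N$ reveals $\Theta$.

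Given $\Theta$ and the observations of a run, the collected prizes are known and the others are uniform. Thus, if $\operatorname{val}(\nu)$ is the expected weight collected by $\nu$,

$$\mathcal J(\nu)=H(\Theta)+\Lambda\operatorname{val}(\nu).\tag{10}$$

In the setting of Definition III.1, let $\Gamma$ be the weight collected in $(h,y,R)$ minus the weight collected in $(h,y,\breve R)$. Let $W$ be the weight of the prizes that are absent from $h$, displayed by $y$, and displayed again in $\breve R$. These are the guidance and the repetition of Example II.1.

***Lemma* VI.1:** Conditions (2) and (3) follow from

$$0\le\mathbb E[\Gamma\mid h]\le\mathbb E[W\mid h].\tag{11}$$

The same implication holds after averaging over $(h,j)$.

*Proof:* Let $Y$ be the weight newly displayed by $y$. Then $\breve r_j-r_j=\Lambda\mathbb E[\Gamma\mid h]$ and $r_0-\breve r_j=\Lambda\mathbb E[Y-W\mid h]$. Also,

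$$I(x;y\mid h,z)\ge I(x;y\mid h,z,\Theta)=\Lambda\mathbb E[Y\mid h].$$

These relations give (5). ∎

**Locks.** A *lock* occupies an interval of time and protects a secret in a finite abelian group. A random *descriptor*, included in $\Theta$, specifies a list of *winning sets* of (time, sensor) pairs. Their number and sizes are bounded by a constant.

Every output in the interval has one slot for each possible index of this list, and each slot holds an independent uniform group element. If the pair belongs to the winning set with that index, the element is a *pad* and is part of $\Theta$. Otherwise it is private noise. The first auxiliary datum after the interval announces the descriptor and, for each winning set, the secret plus the sum of its pads.

The lock *opens* if the selected pairs contain a winning set. We use three properties.

- During the interval, the slots look like independent uniform noise, whatever the descriptor and the secret are.
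- If the lock opens, the policy can compute the secret.
- Otherwise, each announced sum contains its own unseen pad, so the sums also look like independent uniform noise.

**Tests.** We use the following form of label cover hardness [15], [16]. For each $\varepsilon>0$, there are a constant $C$ and a polynomial-time map from formulas to simple biregular bipartite graphs, with degrees depending only on $\varepsilon$. Each edge $(\omega,v)$ carries a map $\psi_{\omega v}:[C]\to[C]$. A labeling of the vertices satisfies the edge if this map sends the label of $\omega$ to the label of $v$. For a satisfiable formula, some labeling satisfies every edge. Otherwise, every labeling satisfies at most an $\varepsilon^2$ fraction. Let $n_0$ be the number of right vertices $v$.

***Lemma* VI.2:** Fix $Q\ge2$ and a multiple $K$ of $Q^C$. In polynomial time one can construct tests on $n=Kn_0$ positions with the following properties. Each test $\omega$ has a set $T_\omega$ of $t$ positions and $C$ codewords in $[Q]^{T_\omega}$, where $t$ is $K$ times the left degree. Each position lies in a fraction $t/n$ of the tests.

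For $w\in([Q]\cup\{\bot\})^n$, let $\operatorname{match}_\omega(w)$ be its largest number of agreements with a codeword. Let $|w|_\omega$ count its non-$\bot$ entries in $T_\omega$.

1. If the formula is satisfiable, some *witness* $w^*\in[Q]^n$ has $\operatorname{match}_\omega(w^*)=t$ for all $\omega$.
2. Otherwise, every $w$ satisfies $\mathbb E_\omega\big(\operatorname{match}_\omega(w)-|w|_\omega/Q\big)_+\le\varepsilon t$.

*Proof:* Give each right vertex $v$ a total of $K$ positions $(v,f)$, with each function $f:[C]\to[Q]$ occurring equally often. Each left vertex $\omega$ tests the positions of its neighbors. Its codeword for the label $c$ has the letter $f(\psi_{\omega v}(c))$ at $(v,f)$. A satisfying labeling gives a witness.

For the second claim, define

$$\hat w_v(b)=\mathbb E_f\Big[\mathbf 1\{w_{v,f}=f(b)\}-\tfrac1Q\mathbf 1\{w_{v,f}\ne\bot\}\Big],$$

where the average is over the positions of $v$. This is the inner product of the vector-valued functions $e_{w_{v,f}}$ and $e_{f(b)}-\frac1Q\mathbf 1$, with $e_\bot=0$. The latter functions are orthogonal for distinct $b$, and all norms are at most 1. Bessel's inequality gives $\sum_b\hat w_v(b)^2\le1$.

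Label $v$ by $b$ with probability at least $\hat w_v(b)^2$, and give $\omega$ the label $c_\omega$ of its best codeword. Then

$$\varepsilon^2\ge\mathbb E_{\omega,v}\,\hat w_v(\psi_{\omega v}(c_\omega))^2\ge\mathbb E_\omega\Big(\frac{\operatorname{match}_\omega(w)-|w|_\omega/Q}{t}\Big)^2.$$

The claim follows by Cauchy–Schwarz. ∎

### B. The Pointwise Class

**Construction.** Sensors $1,\dots,m$ are *letter sensors*, and $\Pi$ is a set of *pointer sensors*. There are two variants.

- (a) $m=M$, $\Pi=[M]$, and $\gamma=1-1/M$.
- (b) $2\le m\le M-2$, $\Pi=\{m+1,m+2\}$, and $\gamma=1$. Any remaining sensors are called *extra*.

Choose a small rational $\beta>0$ and an integer $B$ with $(1-\beta)^B\le\beta$, and put

$$\alpha=\frac m{m-1}\cdot\frac{\beta\gamma}{1-2\beta}.$$

Apply Lemma VI.2 with $Q=m$. Time consists of $B$ blocks of length $n$ and a final time $N$. There is one prize, of weight 1.

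Block $i$ is a *show* with probability $\alpha$, a *last call* with probability $\beta$, and *idle* otherwise. It has a uniform event time $\ell_i$ within the block and a uniform pointer $P_i\in\Pi$. The prize is *alive* in block $i$ if no earlier block is a last call. While it is alive, a show displays it on all letter sensors at time $\ell_i$, and a last call displays it only on sensor $P_i$ at time $\ell_i$. If there is no last call, all sensors display it at time $N$.

Each block has a lock whose secret is the *key* $(P_1,\dots,P_B)$. The selections in the block write a word $w$: letter sensor $j$ writes $j$, and any other or deleted selection writes $\bot$. The descriptor is a uniform test $\omega$ and a uniform threshold $\tau\in\{t/m+1,\dots,t\}$. The winning sets are the sets of $\tau$ pairs that agree with a codeword. Thus the lock opens exactly when $\operatorname{match}_\omega(w)\ge\tau$.

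For any fixed word, erasing one letter changes the outcome with probability at most

$$\frac tn\cdot\frac1{t(1-1/m)}=\frac m{(m-1)n}.\tag{12}$$

Constants are fixed in the order $\beta,B,\eta,\varepsilon,D,K$, where $\eta$ and $D$ appear in Section VI-C. The formula is then assumed large. We write $o(1)$ for a quantity that these successive choices make arbitrarily small.

***Proposition* VI.3:** If the formula is satisfiable, some $\mu\in\mathcal U^P$ has $\operatorname{val}(\mu)\ge1-\beta$.

*Proof:* In block $i$, let $\mu$ select $P_i$ throughout if an earlier lock has opened. Otherwise let it write $w^*$, which opens the current lock.

Let $\varphi_i^+$ and $\varphi_i^-$ be the probabilities that $\mu$ misses a live prize when started at block $i$ with and without the key. Then $\varphi_i^+=0$ and $\varphi_i^-=\beta\gamma$ for $i\le B$, and both vanish for $i=B+1$. This gives the value, and it also gives

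$$0\le\frac m{m-1}(\varphi_i^--\varphi_i^+)\le\alpha(1-\varphi_i^-),\tag{13}$$

with both inequalities strict for $i\le B$.

We verify (11) at a history $h$ in block $i$. If $h$ contains the prize or the key, or if $j>m$, then $\Gamma=0$. Otherwise, let $\chi$ be the probability, given $h$, that the prize is alive in block $i$. The current descriptor and the event variables and descriptors of later blocks are independent of $h$.

The two continuations make different selections only if lock $i$ opens with $y$ and stays closed without it. This event is independent of the displays, and its probability $\iota$ is bounded by (12). Hence

$$\mathbb E[\Gamma\mid h]=\iota\,\chi'(\varphi_{i+1}^--\varphi_{i+1}^+),$$

where $\chi'\le\chi$ is the probability that the prize leaves block $i$ alive and uncollected.

A show at the present time is consistent with all the blanks in $h$. Its probability, given $h$ and a live prize, is therefore at least $\alpha/n$. After such a show the prize remains alive, so

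$$\mathbb E[W\mid h]\ge\chi\,\frac\alpha n\,(1-\varphi_{i+1}^-).$$

Now (13) implies (11). At time $N$ the conditions are trivial. ∎

***Proposition* VI.4:** If the formula is unsatisfiable, every policy has value at most $\frac{M+1}{2M}+o(1)$ in variant (a), and at most $\frac m{2m-1}+o(1)$ in variant (b).

*Proof:* Define the *blind run* of a policy by giving it blank prize slots and independent uniform announced sums. Its selections are independent of the block types, event times, and pointers. Its word in each block is independent of that block's descriptor.

By the lock properties, the real run can be coupled with the blind run until the latter opens a lock or selects a pair that displays the prize. By Lemma VI.2, it opens some lock with probability at most $2B\varepsilon=o(1)$. It remains to bound the success probability of a fixed schedule.

Let $V_i$ be that probability from block $i$ on, given a live prize, so that $V_{B+1}=1$. In variant (a),

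$$V_i=\alpha+\beta/M+(1-\alpha-\beta)V_{i+1}.$$

Thus $V_1\le\frac{\alpha+\beta/M}{\alpha+\beta}+\beta=\frac{M+1}{2M}+o(1)$.

In variant (b), let $\lambda_i$ and $\sigma_i$ be the fractions of block $i$ spent on letter sensors and extra sensors. Then

$$V_i=\alpha\lambda_i+\tfrac\beta2(1-\lambda_i-\sigma_i)+(1-\alpha\lambda_i-\beta)V_{i+1}.$$

Put $V^*=\frac\alpha{\alpha+\beta}=\frac m{2m-1}+o(1)$. Since $V^*\ge\frac12$ and $\alpha(1-V^*)=\beta V^*$,

$$V_i-V^*\le(1-\alpha\lambda_i-\beta)(V_{i+1}-V^*)-\tfrac\beta2\sigma_i.$$

Iterating gives

$$V_1\le V^*+\beta-\frac\beta2\sum_i(1-\alpha-\beta)^{i-1}\sigma_i.\tag{14}$$

This proves the claim. ∎

### C. The Class $\mathcal U^D$

By (14), time spent on extra sensors has a cost. We now add a large prize for which blind search on those sensors at best recovers this cost. The comparison policy needs them only at rare random times, so the averaged conditions require little repetition per step.

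**Construction.** Let $M\ge7$ and use variant (b) with $m=\lceil M/2\rceil$. There are $d=M-m-2\ge1$ extra sensors. Choose $\beta$ so that $B_0=1/(12\beta)$ is an integer. Then $\alpha\le2\beta$ and $B\ge2B_0$.

The first $B_0$ blocks form the *first epoch* and the next $B_0$ form the *second*. Each has length $n'=B_0n$. Let $G$ be the event that all blocks of both epochs are idle. Its probability is

$$g=(1-\alpha-\beta)^{2B_0}\ge\tfrac12.$$

Call the existing prize *prize 1*, and add two more.

- *Prize 2* has weight $L=d/24$. Choose a uniform *target*, consisting of a time in the second epoch and an extra sensor. The prize is displayed only at the target, and only if $G$ holds. All its other slots hold fresh noise. These slots therefore reveal nothing about $G$ or the target.
- *Prize 3* has weight $L'=(1+\varepsilon)^2Lg$. All sensors display it at one uniform time in the first epoch, and again at time $N$.

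A *target lock* occupies the first epoch and protects the target. Choose a small $\eta$ with $1/\eta$ an integer. Apply Lemma VI.2 with $Q=d/\eta$ and with $B_0K$ in place of $K$, taking $K$ divisible by $(mQ)^C$. This gives tests of size $t'=B_0t$ on $n'$ positions.

At each time $k$ of the first epoch, $z_k$ contains a uniform shift $\zeta_k$ modulo $Q$. Selecting the $i$th extra sensor writes $\zeta_k+i$, and any other selection writes $\bot$. Each letter is thus *on offer* with probability $\eta$.

The descriptor contains a uniform test $\omega$, a uniform threshold in $[\eta t']$, and a uniform offset in $\{0,\dots,D-1\}$ for each codeword, where $D\ge C^2/(\eta\varepsilon)$. It also contains the shifts at times in $T_\omega$. The other shifts are private noise, so the whole sequence of shifts is independent of $\omega$. The *score* of a codeword is its offset plus its number of agreements. The lock opens when some score reaches the threshold, which is described by a bounded number of winning sets.

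***Proposition* VI.5:** If the formula is satisfiable, some $\mu\in\mathcal U^D$ has value at least $1+2Lg-o(1)$. Otherwise every policy has value at most $V^*+Lg+o(1)$.

*Proof:* *The comparison policy.* In the first epoch, let $\mu$ write the witness letter for the target lock whenever it is on offer. If that lock opens, let $\mu$ select the target. Call these times *busy*. At all other times, $\mu$ follows the rule of Proposition VI.3.

An added busy time affects prize 1 only if it is the event time of its block or changes the outcome of that block's lock. By (12), this has probability at most $3/n$. Each block has at most $\eta n$ busy times in expectation. So prize 1 is collected with probability at least $1-\beta-3B\eta$.

The target lock opens with probability at least

$$\mathbb E\min\Big\{1,\frac{\operatorname{Bin}(t',\eta)}{\eta t'}\Big\}\ge1-(\eta t')^{-1/2}.$$

Prize 3 is always collected. This gives the claimed value. To prove membership in $\mathcal U^D$, fix a time $k$ and a policy $\nu$ generating $(h,j)$.

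*Case 1: $j$ is not extra, or $k$ is after the first epoch.* The two continuations have the same busy times, so only prize 1 contributes to $\Gamma$. Condition also on the remaining busy times of the current block. Given $h$, the busy times are independent of the block types, event times, pointers, and block descriptors. The argument of Proposition VI.3 therefore applies, with $\varphi^\pm_{i+1}$ changed by at most $3B\eta$. For small $\eta$, the strict inequalities in (13) persist, and $\varphi^\pm_{B+1}$ remain zero. Thus (11) holds using only the contribution of prize 1 to $W$.

*Case 2: $j$ is extra and $k$ is in the first epoch.* The continuations differ only on the event $\Omega$ that the target lock opens with $y$ and stays closed without it. On $\Omega$, the continuation $R$ has one more busy time and collects prize 2 exactly when $G$ holds. Hence

$$\big|\mathbb E[\Gamma\mid h]-L\Pr(\Omega\mid h)\Pr(G\mid h)\big|\le\tfrac3n\Pr(\Omega\mid h).\tag{15}$$

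If $h$ contains prize 1, then $G$ fails and $\Gamma=0$. Otherwise $\Pr(G\mid h)\ge g$, because $G$ is consistent with all the blanks for prize 1. For large $n$ we have $3/n\le\varepsilon Lg$, and so $\mathbb E[\Gamma\mid h]\ge0$.

For the upper bound, we average over $(h,j)$, taking $\Omega$ to be empty in Case 1. Condition on whether $G$ holds and on the target-lock word at all times other than $k$. The test, offsets, threshold, and $\zeta_k$ remain independent and uniform. The event $\Omega$ requires all of the following:

- $k\in T_\omega$;
- some codeword of maximum score without position $k$ has its $k$th letter on offer;
- the threshold exceeds that score by exactly one.

The offsets make the maximizing codeword unique except with probability $C^2/D$. The conditional probability of $\Omega$ is therefore at most

$$\frac{t'}{n'}\Big(\eta+\frac{C^2}D\Big)\frac1{\eta t'}\le\frac{1+\varepsilon}{n'}.$$

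By (15), Case 2 contributes at most $(Lg+3/n)(1+\varepsilon)/n'\le L'/n'$ to $\mathbb E\Gamma$. At every time in the first epoch, prize 3 contributes exactly $L'/n'$ to $\mathbb EW$. Together with Case 1, this proves the averaged form of (11).

*Unsatisfiable formulas.* Use the blind run of Proposition VI.4, with fresh noise in the slots of prize 2. Keep the target lock and prize 3 unchanged. Let $\bar\sigma_1,\bar\sigma_2$ be the expected fractions of the two epochs that this run spends on extra sensors. By (14) and $\beta B_0=1/12$, prize 1 contributes at most

$$V^*-\frac g{24}(\bar\sigma_1+\bar\sigma_2)+o(1).\tag{16}$$

By Lemma VI.2, the blind run opens the target lock with probability at most

$$\frac{D+\bar\sigma_1t'/Q+\varepsilon t'}{\eta t'}=\frac{\bar\sigma_1}d+o(1).$$

If that lock stays closed, the selections are independent of the target. The probability that it stays closed and the target is selected is thus at most $\bar\sigma_2/d$.

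The blind run is independent of $G$. On $G$, it agrees with the real run throughout both epochs unless a block lock opens. Prize 2 therefore contributes at most

$$\frac{Lg}d(\bar\sigma_1+\bar\sigma_2)+o(1),$$

which cancels the negative term in (16). Prize 3 contributes $Lg+o(1)$. ∎

### D. Completion of the Proofs

Every construction has a constant number of blocks, locks, pads, and stored shifts. Hence $\Theta$ takes polynomially many values. Take $\Lambda$ to be a large constant multiple of $\lceil\log_2n\rceil$, so that the prize lengths are integers and $H(\Theta)+1\le\varepsilon\Lambda$. All alphabets then have polynomial size, and the tables can be written in polynomial time. All noise is private, so the observations are independent given the state. These are explicit instances.

Suppose a controller has ratio $\rho$ with $\delta=1$. On a satisfiable formula, (10) shows that its value is at least $\rho\operatorname{val}(\mu)-\varepsilon$. On an unsatisfiable formula, it obeys the bounds above. Simulation estimates its value to any constant accuracy. If $\rho$ exceeds the ratio of the two bounds, we obtain $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

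Propositions VI.3 and VI.4, with $m=M-2$ in variant (b), now give the upper bounds in Theorem V.2. Proposition VI.5 gives

$$\rho_D(M)\le\frac12+\frac{V^*-1/2}{1+2Lg}+o(1)\le\frac12+\frac{12}{(2m-1)(d+24)}+o(1).$$

Since $(2m-1)(d+24)\ge(M-1)(M+43)/2\ge M^2/2$, the upper bound in Theorem V.1 follows for $M\ge7$. For $M\le6$ that bound exceeds 1 and is trivial. ∎

## VII. Conclusions

Unless $\mathrm{NP}=\mathrm{RP}$, the constant $\frac12$ of [1] is optimal among all polynomial-time controllers. With one of $M$ sensors selected at each time, the available improvement has order $1/M^2$. It has order $1/M$ when the comparison policy must satisfy the conditions at every history. The leading constant in the first case, and the exact value of $\rho_P(M)$ for $M\ge3$, remain open. These are worst-case results, and they leave room for better guarantees in structured models such as the population growth model of [1].
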